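\documentclass{article}
\usepackage[total={5.95in, 8.2in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Proposition]{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\x{\mathbf{x}}
\def\b{\mathbf{b}}
\def\c{\mathbf{c}}
\def\k{\mathbf{k}}
\def\one{\mathbf{1}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\cP{\mathcal{P}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cO{\mathcal{O}}
\def\cT{\mathcal{T}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Poisson Splitting and the Exact Suboptimality of\\ Quadratically Regularized Linear Programs}
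\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing results bound the suboptimality of a quadratically regularized linear program, or locate the threshold where it vanishes. For random costs, we compute the curve itself. Our main result is an identity in law that holds for any polytope of probability vectors in standard form and any cost with Poisson--Gumbel noise: the quadratic penalty has the same effect as cutting the mass at the points of a Poisson process and solving an unregularized program. For optimal transport, this leads to an exact description of the regularized coupling by a random walk. We deduce the limiting suboptimality curve for two Gaussian samples of sizes $N$ and $M$ in dimension $D\gg\log N$, and for independent costs in the Gumbel domain of attraction. The curve is given by the entropy of an explicit Fourier transform, and it is unchanged by any deterministic cost on the scale of the noise. Its dependence on the sample sizes is arithmetic. In the rescaled inverse regularization $\eta$, it decays like $\eta^{-3/2}$ if $\lim N/M$ is rational, whereas it is $O(\eta^{-2})$ for almost every ratio.
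\end{abstract}

\section{Introduction}

Consider a polytope $\cP\subset\R^d$, a cost vector $\c\in\R^d$ and, for $\eta>0$, the quadratically regularized linear program
\begin{equation}\tag{QLP}\label{QLP}
\text{minimize}~~\langle\c,\x\rangle+\frac{\|\x\|^2}{\eta}\qquad\text{subject to}~~\x\in\cP .
\end{equation}
Its solution $\x^\eta$ serves as a proxy for a solution of the linear program. The error is measured by the suboptimality
$$
\cE(\eta)=\langle\c,\x^\eta\rangle-\min_{\x\in\cP}\langle\c,\x\rangle .
$$
This function vanishes beyond a finite threshold $\eta^*$ \cite{MM}. Gonz\'alez-Sanz and Nutz \cite{GN} identified $\eta^*$, bounded $\cE$ by a multiple of $1/\eta$, and bounded the slope of its last linear piece. Their motivating case is optimal transport, where the quadratic penalty produces sparse couplings \cite{BSR}. There they asked how the suboptimality scales with the number of data points, and treated well-separated configurations such as a regular grid. Our aim is to find the whole curve $\cE$ for random data.

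The starting point is an exact identity (Theorem~\ref{th:split}). Suppose that each coordinate is offered at a Poisson family of prices with exponential intensity, so that its best price is an arbitrary base cost plus Gumbel noise. Suppose also that the coordinates sum to one on $\cP$. Cut this unit of mass at the points of a Poisson process of rate $2/\eta$, give each piece its own prices, and solve the resulting linear program \emph{without any penalty}. The masses purchased in this way have the same joint law as in the regularized program. This holds for all polytopes in standard form and all base costs, with no passage to a limit.

For optimal transport, both marginals can be cut. If the base cost is zero, the remaining linear program can be sampled by shuffling the pieces and matching them last-in, first-out (Theorem~\ref{th:stack}). The fluctuation theory of random walks then applies, and a locality argument carries the result over to ordinary cost matrices (Theorem~\ref{th:limit}). For example, take two independent samples of $N$ standard Gaussian points in $\R^D$, the squared Euclidean cost, and $D/\log N\to\infty$. In the normalization of \cite{GN}, and with $\sigma_N=\sqrt{2D/\log N}$, we obtain for every $\lambda>0$ that
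$$
\frac1{\sigma_N}\,\cE\Big(\frac{N}{\lambda\sigma_N}\Big)\to h(\lambda)-h(0)-\lambda h'(\lambda)\quad\text{in probability}.
$$
Up to an additive constant, $h(\lambda)$ is the differential entropy of the Fej\'er density $(1-\cos u)/(\pi u^2)$ convolved with the Cauchy density of scale $\lambda$. The limit behaves like $\frac29\lambda^{3/2}$ for small $\lambda$. For samples of different sizes, the decay is governed by the rational approximations of the ratio of the sizes (Corollary~\ref{co:arith}).

The closest earlier works on random costs are \cite{FKPS,Fr}. They study the threshold $\eta^*$ under Gaussian noise, and \cite{Fr} finds its limit law for the assignment problem. In the above units, that threshold lies at $\lambda$ of order $1/N$. We treat $\lambda$ of order one, where the penalty moves a positive fraction of the mass. Sharp small-regularization results for continuous marginals are given in \cite{CGN,GN2}, and finite-sample bounds in \cite{GNS}. They concern the population problem and its estimation, whereas here each point sends most of its mass to a bounded number of partners. For the unregularized assignment problem, exact limits go back to M\'ezard and Parisi \cite{MP} and Aldous \cite{Al}. We are not aware of an earlier formula for the limiting suboptimality of the regularized problem.

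Several ingredients are borrowed. Poisson families of prices are a standard form of the logit model \cite{Da}. Changing variables from costs to optimality certificates is a familiar device; see \cite{Mo} for the assignment problem. An identity of a similar flavor to ours, between unregularized matching and transport to Dirichlet weights, is due to Xu \cite{Xu}. The count of trees behind Theorem~\ref{th:stack} is known \cite{Ko,Ya}, and we encode them as the noncrossing alternating trees of \cite{GGP}. The locality argument follows the objective method \cite{Al,AL,AS}.

Section~\ref{se:main} states the results for linear programs and Section~\ref{se:OT} those for optimal transport. All proofs are in Section~\ref{se:proofs}.

\section{Main Results}\label{se:main}

Let $\cP=\{\x\in\R^d_+:A\x=\b\}$ be nonempty and bounded, where $A\in\R^{p\times d}$ has rank $p$ and columns $A_1,\dots,A_d$. Let $\c\in\R^d$ be arbitrary. Independently for each index $k\le d$, take a Poisson process on $\R$ with intensity $e^{t-c_k}dt$. We call its points \emph{offers}; an offer $o$ has an index $k(o)$ and a price $t_o$. Given weights $\lambda_1,\dots,\lambda_d\ge0$, we consider
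\begin{equation}\label{eq:PQ}
\text{minimize}~~\sum_o\big(t_oz_o+\lambda_{k(o)}z_o^2\big)\qquad\text{subject to}~~\sum_oz_oA_{k(o)}=\b,
\end{equation}
over finitely supported families $z_o\ge0$. The solution is almost surely unique (Lemma~\ref{le:density}). Its \emph{profile} is the multiset of the pairs $(k(o),z_o)$ with $z_o>0$.

If all weights vanish, only the cheapest offer of each index is used. Then \eqref{eq:PQ} is the linear program over $\cP$ whose costs are the $c_k$ minus independent standard Gumbel variables. If all weights equal $1/\eta$, then \eqref{eq:PQ} is an instance of \eqref{QLP} with one coordinate for each of the finitely many competitive offers. Note that the penalty acts on each offer separately. This distinction will disappear in the large transport problems of Theorem~\ref{th:limit}.

A nonempty set $G\subset\{1,\dots,d\}$ is a \emph{block} if its indicator $\one_G$ lies in the row space of $A$. In that case $\sum_{k\in G}x_k$ takes a constant value $a$ on $\cP$, the mass of the block. Given $a=a_0+\dots+a_r$ with $a_l\ge0$, the \emph{split program} is defined as follows. Each index $k\in G$ is replaced by $r+1$ copies. They have the same column $A_k$ and the same base cost $c_k$, but independent offers. For each $l$, we add the constraint that the $l$-th copies carry total mass $a_l$. In the profile of a split program, a copy of $k$ is recorded simply as $k$.

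\begin{Theorem}\label{th:split}
Let $G$ be a block of mass $a$ and let $0\le\theta\le\min_{k\in G}\lambda_k$. Cut $[0,a]$ at the points of an independent Poisson process of rate $2\theta$, and let $a_0,\dots,a_r$ be the lengths of the pieces. Then the following have the same law:
\begin{enumerate}[label=(\roman*)]
\item the profile of \eqref{eq:PQ} with weights $\lambda_k$;
\item the profile of the split program with weights $\lambda_k-\theta\one_G(k)$.
\end{enumerate}
\end{Theorem}

The split program is again of the form \eqref{eq:PQ}, so the theorem can be applied to several blocks in turn. If all indices together form a block and the weights are equal, one application removes the penalty. The mean suboptimality curve is then determined by a single sequence of unregularized programs.

\begin{Corollary}\label{co:mean}
Suppose that $\{1,\dots,d\}$ is a block of mass one. Let $\cE(\eta)$ be the suboptimality of \eqref{eq:PQ} with all weights equal to $1/\eta$. Let $q_r$ be the mean of $\sum_oz_o^2$ for the unregularized program split at $r$ independent uniform points. If $R$ is Poisson with mean $2/\eta$, then
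$$
\E\,\cE(\eta)=\frac12\,\E\sum_{0\le r<R}(q_r-q_{R-1})\le\frac{\max_{\x\in\cP}\|\x\|^2}{\eta^2}.
$$
\end{Corollary}

\begin{Remark}
The bound involves neither the base cost nor the dimension, and its order is sharp. Indeed, for the unit simplex each piece goes to a single offer. Thus $q_r=2/(r+2)$ and $\E\,\cE(\eta)\sim1/(3\eta^2)$ as $\eta\to\infty$.
\end{Remark}

\section{Application to Optimal Transport}\label{se:OT}

Let $\cP$ be the set of nonnegative $N\times M$ matrices with given positive row sums and column sums, so that the indices are the cells $(i,j)$. For $\lambda\ge0$, consider the following construction.

Represent each row sum and each column sum by an interval of that length, and cut these intervals at independent Poisson points of rate $\lambda$. Give the row pieces a positive sign and the column pieces a negative sign. List all $n$ signed lengths in uniformly random order as $\xi_1,\dots,\xi_n$, extend the list periodically, and let $S$ be the walk with $S_0=0$ and $S_k-S_{k-1}=\xi_k$. For $1\le k\le n$ and $k<l<k+n$, send the mass
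\begin{equation}\label{eq:stack}
z_{kl}=\Big(\min_{k\le m<l}S_m-\max\{S_{k-1},S_l\}\Big)_+
\end{equation}
from piece $k$ to piece $l$. This is the length of the set of levels that are crossed upward by step $k$ and next crossed downward by step $l$.

\begin{Theorem}\label{th:stack}
Let $\c=0$ and let all weights in \eqref{eq:PQ} equal $\lambda$. Then the profile has the same law as the multiset of the positive masses \eqref{eq:stack}, each labeled by the row containing piece $k$ and the column containing piece $l$.
\end{Theorem}

We now turn to the usual problem, with one cost $C_{ij}$ in each cell. Let $\mu$ and $\nu$ be uniform on $N$ and $M$ points, respectively, and let $\Gamma(\mu,\nu)$ be the set of their couplings. As in \cite{GN}, let $\gamma^\eta$ solve
\begin{equation}\tag{QOT}\label{QOT}
\mathrm{QOT}(\eta)=\min_{\gamma\in\Gamma(\mu,\nu)}\langle C,\gamma\rangle+\frac1\eta\Big\|\frac{d\gamma}{d(\mu\otimes\nu)}\Big\|^2_{L^2(\mu\otimes\nu)} .
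\end{equation}
Write $\mathrm{OT}$ for the unregularized value and $\cE(\eta)=\langle C,\gamma^\eta\rangle-\mathrm{OT}$. We let $N,M\to\infty$ with $N/M\to\alpha\in(0,\infty)$. Let $(c_{ij})$ be any deterministic matrices, bounded uniformly in $i,j,N$. We consider two models.
\begin{enumerate}[label=(\Roman*)]
\item\label{mo:data} \emph{Gaussian data.} $C_{ij}=\|\X_i-\Y_j\|^2+\sigma_Nc_{ij}$, where the $\X_i,\Y_j$ are independent standard Gaussian vectors in $\R^D$, with $D/\log N\to\infty$ and $\sigma_N=\sqrt{2D/\log N}$.
\item\label{mo:iid} \emph{Independent costs.} $C_{ij}=\zeta_{ij}+\sigma_Nc_{ij}$, where the $\zeta_{ij}$ are i.i.d.\ and there are $m_N\in\R$ and $\sigma_N>0$ with $M\,\P(\zeta_{11}\le m_N+\sigma_Nt)\to e^t$ for all $t$. Standard normal costs qualify, with $\sigma_N=(2\log N)^{-1/2}$.
\end{enumerate}

The limit is described by a damped tent function on $[-\alpha,1]$ and its Fourier transform. For $\lambda\ge0$, set
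$$
\Phi_\lambda(t)=e^{-\lambda|t|}\big(\min\{1-t,\,1+t/\alpha\}\big)_+,\qquad F_\lambda(u)=\int_\R\Phi_\lambda(t)e^{\ii ut}\,dt .
$$
Explicitly, with $s=\lambda-\ii u$, the half-lines $t>0$ and $t<0$ contribute
\begin{equation}\label{eq:F}
F_\lambda=F_++F_-,\qquad F_+=\frac1s-\frac{1-e^{-s}}{s^2},\qquad F_-=\frac1{\bar s}-\frac{1-e^{-\alpha\bar s}}{\alpha\bar s^2}.
\end{equation}
We shall see that $\re F_\lambda\ge0$. Using the principal logarithm and $0\log0=0$, define the real numbers
\begin{equation}\label{eq:h}
h(\lambda)=-\frac1{2\pi}\int_\R F_\lambda(u)\log F_\lambda(u)\,du,\qquad\Psi(\lambda)=h(\lambda)-h(0)-\lambda h'(\lambda).
\end{equation}
Away from the origin, the distributional derivative $\Phi_\lambda''$ is a positive measure of mass $\omega=1+1/\alpha+2\lambda$. Consider the random walk whose step law is this measure divided by $\omega$; it has mean zero. Let $H_+\ge0$ be its first weak ascending ladder height. For an independent copy of the walk, let $-H_-<0$ be the first strict descending ladder height.

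\begin{Theorem}\label{th:limit}
In either model, fix $\lambda>0$ and let $\eta=M/(\lambda\sigma_N)$. The following limits hold in probability.
\begin{enumerate}[label=(\alph*)]
\item\label{it:curve} The suboptimality and the value satisfy
$$
\frac{\cE(\eta)}{\sigma_N}\to\Psi(\lambda),\qquad\frac{\mathrm{QOT}(\eta)-\mathrm{OT}}{\sigma_N}\to h(\lambda)-h(0).
$$
\item\label{it:entries} For every continuous $g:[0,1]\to\R$ such that $g(x)/x$ is bounded on $(0,1]$,
$$
\frac1N\sum_{i,j}g(N\gamma^\eta_{ij})\to\omega\,\E\,g(\min\{H_+,H_-\}).
$$
\end{enumerate}
\end{Theorem}

In particular, the limits do not depend on $(c_{ij})$. They do depend on $\alpha$, in a delicate way.

\begin{Corollary}\label{co:arith}
As $\lambda\downarrow0$, up to positive factors depending only on $\alpha$,
\begin{equation}\label{eq:arith}
1+\frac{\Psi(\lambda)}{\lambda^2}\asymp\Sigma(\lambda):=\sum_{k\ge1}\frac1{k^2\sqrt{\lambda+\dist(k\alpha,\Z)}}.
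\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If $\alpha$ is rational, with denominator $r$ in lowest terms, then
$$
\Psi(\lambda)\sim\frac2{9r^2}\sqrt{\frac2{1+\alpha}}\;\lambda^{3/2}.
$$
\item If $\alpha$ is irrational, then $\Psi(\lambda)=o(\lambda^{3/2})$. Moreover, $\Psi(\lambda)=O(\lambda^2)$ if and only if $\Sigma(0)<\infty$, and this holds for Lebesgue-almost every $\alpha$.
\end{enumerate}
\end{Corollary}

\begin{Remark}
For $N=M$, the general estimate \cite[Lemma~2.2]{GN} gives $\Psi(\lambda)=O(\lambda)$. The true exponent $3/2$ is consistent with the prediction of Aldous and Percus \cite{AP} that changing a fraction $\delta$ of an optimal matching costs about $\delta^3$. Heuristically, the penalty rewards such a change by $\lambda\delta$, and the two effects balance at $\delta\approx\lambda^{1/2}$.
\end{Remark}

\begin{Remark}
Theorems~\ref{th:split} and~\ref{th:stack} concern one value of the regularization at a time; they do not give the joint law of the path. In Corollary~\ref{co:arith}, the limit $N\to\infty$ is taken first. Theorem~\ref{th:limit} does not cover data in a fixed dimension, or uniform and exponential costs, whose minima are not of Gumbel type.
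\end{Remark}

\section{Proofs}\label{se:proofs}

We first treat $\b$ as a variable in the cone $\cB=A\R^d_+$. Profiles are topologized by weak convergence of the measures $\sum_oz_o\delta_{(k(o),z_o)}$. For $\k=(k_1,\dots,k_n)\in\{1,\dots,d\}^n$, let $A_\k$ be the matrix with columns $A_{k_1},\dots,A_{k_n}$, and set
$$
W_\k=\mathrm{diag}(2\lambda_{k_1},\dots,2\lambda_{k_n}),\qquad J_\k=\det\begin{pmatrix}W_\k&-A_\k^\top\\A_\k&0\end{pmatrix},\qquad\Lambda(y)=\sum_{k=1}^de^{\langle A_k,y\rangle-c_k}.
$$
For positive weights, $J_\k=\det W_\k\det(A_\k W_\k^{-1}A_\k^\top)$. By continuity, $J_\k\ge0$ in general.

\begin{Lemma}\label{le:density}
Almost surely, \eqref{eq:PQ} has a unique solution for every $\b\in\cB$, and its profile $\Xi_\b$ is continuous in $\b$. For every measurable $\varphi\ge0$,
\begin{multline}\label{eq:density}
\int_\cB\E\,\varphi(\Xi_\b)\,d\b=\sum_{n\ge1}\frac1{n!}\sum_{\k:\,J_\k>0}J_\k\int_{(0,\infty)^n}\varphi\big(\{(k_m,z_m)\}_{m\le n}\big)\,e^{-\sum_m(2\lambda_{k_m}z_m+c_{k_m})}\,dz\\
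\times\int_{\R^p}e^{\sum_m\langle A_{k_m},y\rangle-\Lambda(y)}\,dy .
\end{multline}
\end{Lemma}

\begin{proof}
Let $\b$ range over a bounded set, and let $\rho$ bound the coordinates of the corresponding polytopes. An offer of index $k$ whose price exceeds the lowest one by more than $2\lambda_k\rho$ is never used, since moving its mass to the cheapest offer lowers the objective. Hence \eqref{eq:PQ} is a finite convex program. A feasible $z$ is optimal if and only if there is $y\in\R^p$ with
\begin{equation}\label{eq:KKT}
t_o+2\lambda_{k(o)}z_o\ge\langle A_{k(o)},y\rangle\quad\text{for all $o$, with equality if $z_o>0$.}
\end{equation}
Two solutions agree on the offers of positive weight. On the other offers they solve a linear program whose costs are the lowest prices. If that program has two solutions, its cost vector is orthogonal to an edge, hence to a nonzero vector of minimal support in $\ker A$. There are finitely many such vectors up to scaling, so this has probability zero. The feasible set depends continuously on $\b\in\cB$ by Hoffman's bound, and thus the unique solution does too.

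To prove \eqref{eq:density}, we sum over the possible supports using the multivariate Mecke formula \cite[Theorem~4.4]{LP}. Thus we add $n$ offers with indices $\k$ and prices $t\in\R^n$ to the process. We then integrate the expectation of $\varphi$, on the event that these offers form the support, against $\frac1{n!}\prod_me^{t_m-c_{k_m}}\,dt\,d\b$. By \eqref{eq:KKT}, that event requires
$$
(t,\b)=(A_\k^\top y-W_\k z,\;A_\k z)\quad\text{for some }z\in(0,\infty)^n,\ y\in\R^p .
$$
This linear map of $(z,y)$ has absolute determinant $J_\k$. If $J_\k=0$, its range is a null set. Otherwise $(z,y)$ is determined by $(t,\b)$, and the event occurs exactly when $z>0$ and, for each $k$, no other offer of index $k$ has a price below $\langle A_k,y\rangle$. The latter has probability $e^{-\Lambda(y)}$. Changing variables gives \eqref{eq:density}.
\end{proof}

The next lemma is the algebraic reason for Theorem~\ref{th:split}.

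\begin{Lemma}\label{le:det}
Let $K$ be a symmetric $n\times n$ matrix with $K\one=0$. Then, for all $\kappa\in\R$,
$$
\det(I+\kappa K)=\sum_{r=0}^{n-1}\kappa^r\sum_{B}w(B)\det\big(\langle\one_{B_l},K\one_{B_m}\rangle\big)_{l,m=1}^r,\qquad w(B):=\frac{\prod_{l=0}^r(|B_l|-1)!}{(n-1)!},
$$
where $B=(B_0,\dots,B_r)$ runs over the ordered partitions of $\{1,\dots,n\}$ into nonempty sets.
\end{Lemma}

\begin{proof}
Let $V=\one^\perp$. The coefficient of $\kappa^r$ on the left is the trace of $\wedge^rK$ on $\wedge^rV$. Let $v_B\in\wedge^rV$ be the wedge product of the projections of $\one_{B_1},\dots,\one_{B_r}$ onto $V$. The determinant on the right equals $\langle v_B,(\wedge^rK)v_B\rangle$. It therefore suffices to show that $Q=\sum_Bw(B)\,v_B\otimes v_B$ is the identity of $\wedge^rV$.

The operator $Q$ is symmetric and commutes with permutations of the coordinates. As $\wedge^rV$ is an irreducible representation of the symmetric group \cite[Proposition~3.12]{FH}, $Q$ is a multiple of the identity. Moreover,
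$$
\|v_B\|^2=\det\Big(|B_l|\delta_{lm}-\frac{|B_l||B_m|}n\Big)_{l,m=1}^r=\frac1n\prod_{l=0}^r|B_l| .
$$
Hence the trace of $Q$ is $\frac1{n!}\sum_B\prod_l|B_l|!$. Each composition of $n$ into $r+1$ positive parts contributes one to this expression. So the trace is $\binom{n-1}r=\dim\wedge^rV$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:split}]
After row operations, we may assume that the first row of $A$ is $\one_G$, so that $a=b_1$. Write $\kappa=2\theta$. We first show that the two laws agree after integration over $\b$.

\emph{Step 1.} With $r$ cuts, the split program is of the form \eqref{eq:PQ}. Its constraint matrix has full rank $p+r$: the first row is replaced by the indicators of the $r+1$ copies of $G$. Its right-hand side is $(a_0,\dots,a_r,b_2,\dots,b_p)$. When $a$ is integrated against Lebesgue measure, the pieces have the measure $\kappa^re^{-\kappa a}\,da_0\cdots da_r$. We may thus apply \eqref{eq:density} to the split program, with test function $\kappa^re^{-\kappa a}\varphi$, and sum over $r$. Since $a=\sum_{m:\,k_m\in G}z_m$, the factor $e^{-\kappa a}$ restores the original weights in the $z$-integral.

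A list of indices for the split program consists of a list $\k$ and an ordered partition $B=(B_0,\dots,B_r)$ of $G_\k=\{m:k_m\in G\}$. Denote its determinant by $\tilde J_{\k,B}$. It vanishes if some $B_l$ is empty, so we assume that none is. The multiplier $y_1$ is replaced by $y_{1,0},\dots,y_{1,r}$. With $u_l=e^{y_{1,l}}$, the $y$-integrand is $\prod_lu_l^{|B_l|}$ times a function $f$ of $u=\sum_lu_l$ and of $y_2,\dots,y_p$. Dirichlet's integral gives
$$
\int f(u)\prod_{l=0}^ru_l^{|B_l|}\,\frac{du_l}{u_l}=w(B)\int_0^\infty f(u)\,u^{|G_\k|}\,\frac{du}u .
$$
Setting $u=e^{y_1}$, we recover $w(B)$ times the $y$-integral of the original program. It remains to prove that
\begin{equation}\label{eq:J}
J_\k=\sum_r\kappa^r\sum_Bw(B)\,\tilde J_{\k,B}.
\end{equation}

\emph{Step 2.} Both sides of \eqref{eq:J} vanish unless $A_\k$ has rank $p$, which we now assume. Both are polynomials in the weights, so we may also assume that $W=W_\k-\kappa\,\mathrm{diag}(\one_{G_\k})$ is positive definite. Let $J>0$ be the determinant of $\big(\begin{smallmatrix}W&-A_\k^\top\\A_\k&0\end{smallmatrix}\big)$. The upper left block of the inverse of this matrix is
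$$
W^{-1}-W^{-1}A_\k^\top(A_\k W^{-1}A_\k^\top)^{-1}A_\k W^{-1}.
$$
It is symmetric and annihilates the rows of $A_\k$, one of which is $\one_{G_\k}$. Hence its principal submatrix $K$ on $G_\k$ satisfies $K\one=0$. The matrix determinant lemma gives $J_\k=J\det(I+\kappa K)$.

In $\tilde J_{\k,B}$, add the constraint rows $\one_{B_1},\dots,\one_{B_r}$ to the row $\one_{B_0}$, and do the same with the corresponding columns. The constraint matrix becomes $A_\k$ with the extra rows $\one_{B_1},\dots,\one_{B_r}$. Taking a Schur complement yields
$$
\tilde J_{\k,B}=J\det\big(\langle\one_{B_l},K\one_{B_m}\rangle\big)_{l,m=1}^r .
$$
Now \eqref{eq:J} follows from Lemma~\ref{le:det}.

\emph{Step 3.} The profile determines $\b$. Hence the expectations of a bounded continuous function of the two profiles agree for almost every $\b\in\cB$. Both expectations are continuous in $\b$ by Lemma~\ref{le:density}. For the split program, we use here one Poisson process on $[0,\infty)$ for all $\b$, and note that it almost surely has no point at a given $a$. As $\cB$ is the closure of its interior, the laws agree for every $\b$.
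\end{proof}

We shall use the following deterministic fact twice. Let $z^\lambda$ minimize a linear cost plus $\lambda\|z\|^2$ over a polytope, and let $v_\lambda$ be the minimum. Then $\lambda\mapsto v_\lambda$ is concave and Lipschitz, with supergradient $\|z^\lambda\|^2$. Consequently,
\begin{equation}\label{eq:envelope}
v_\lambda-v_0=\int_0^\lambda\|z^s\|^2ds,\quad\text{and the suboptimality of $z^\lambda$ is}\quad\int_0^\lambda\|z^s\|^2ds-\lambda\|z^\lambda\|^2 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{co:mean}]
Let $\lambda=1/\eta$. Theorem~\ref{th:split} gives $\E\|z^s\|^2=\sum_rq_re^{-2s}(2s)^r/r!$. Therefore
$$
\int_0^\lambda\E\|z^s\|^2ds=\frac12\sum_rq_r\P(R>r),\qquad\lambda\,\E\|z^\lambda\|^2=\frac12\sum_r(r+1)q_r\P(R=r+1),
$$
and \eqref{eq:envelope} yields the formula. For the bound, note that $0\le q_r\le\max_\cP\|\x\|^2$, that the term $r=R-1$ vanishes, and that $\E(R-1)_+\le\E R(R-1)/2=2\lambda^2$.
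\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stack}]
Apply Theorem~\ref{th:split} with $\theta=\lambda/2$ to each row and then to each column. We obtain the unregularized transport problem between the pieces, with independent offers of intensity $e^tdt$ in every cell. It thus suffices to treat $\lambda=0$, with a total of $n$ rows and columns. By Lemma~\ref{le:density} and the continuity of \eqref{eq:stack}, we may assume that no proper nonempty subset of the signed masses sums to zero. Then each vertex of the polytope is supported on a spanning tree $T$ of the complete bipartite graph. Let $d_v$ denote the degrees in $T$.

The vertex is optimal if and only if the potentials $f_i,g_j$ that match the lowest prices on $T$ are dual feasible. Fixing one potential at zero, this has probability
\begin{equation}\label{eq:tree}
\int\prod_{(i,j)\in T}e^{f_i+g_j}\,\exp\Big(-\sum_{i,j}e^{f_i+g_j}\Big)\,df\,dg=\frac{\prod_v(d_v-1)!}{(n-2)!}.
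\end{equation}
To evaluate the integral, write $e^{f_i+g_j}=\rho u_iv_j$ with $\rho>0$ and probability vectors $u,v$. It factors into $\Gamma(n-1)$ and the Dirichlet integrals $\prod_i\Gamma(d_i)/\Gamma(n-1)$ and $\prod_j\Gamma(d_j)/\Gamma(n-1)$.

Next, for an edge $(i,j)$ of $T$, we define recursively a set $\cO(T,i,j)$ of orderings of the vertices that start with the row $i$ and end with the column $j$. Deleting the edge leaves trees $T_i\ni i$ and $T_j\ni j$. Take an ordering in $\cO(T_i,i,j')$ for some edge $(i,j')$ of $T_i$, followed by an ordering in $\cO(T_j,i',j)$ for some edge $(i',j)$ of $T_j$. For a tree with one vertex, take its only ordering. By induction, $|\cO(T,i,j)|=\prod_v(d_v-1)!$. Also by induction, in each such ordering every edge leads from a row to a later column, and no two edges cross.

Fix such an ordering. For $0<m<n$, the number $S_m$ is the mass that $T$ carries from the first $m$ positions to the others, so $S_m>0$. The rule \eqref{eq:stack} therefore reads as follows: each row is placed on a stack, and each column takes its mass from the top. The plan on $T$ obeys this rule. Indeed, if a column took mass from a row while a row higher on the stack kept some mass for a later column, two edges would cross.

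The rule \eqref{eq:stack} is invariant under cyclic rotation. The rotations of the orderings above are all distinct, as each ordering starts at the unique minimum of its walk. So at least $n(n-1)\prod_v(d_v-1)!$ of the $n!$ orderings produce $T$, and the probability of $T$ is at least \eqref{eq:tree}. Since the numbers \eqref{eq:tree} sum to one, equality holds.
\end{proof}

For Theorem~\ref{th:limit}, we use plans with row sums $1$ and column sums $N/M$. The \emph{reference model} is \eqref{eq:PQ} on this polytope, with $\c=0$ and all weights equal to $\lambda>0$. Throughout, $g$ is as in Theorem~\ref{th:limit}\ref{it:entries}.

\begin{Lemma}\label{le:walk}
In the reference model, $\frac1N\E\sum_og(z_o)\to\omega\,\E\,g(\min\{H_+,H_-\})$.
\end{Lemma}

\begin{proof}
When $[0,a]$ is cut into pieces $a_l$, the sum $\sum_l(a_l-t)_+$ is the measure of the set of $x\in[0,a-t]$ such that $[x,x+t]$ contains no cut. Its mean is $(a-t)_+e^{-\lambda t}$ for $t\ge0$. By the law of large numbers, the counting measure of the signed pieces, divided by $N$, converges weakly in probability to the restriction of $\Phi_\lambda''$ to $\R\setminus\{0\}$. Also $n/N\to\omega$ in $L^1$. Hence, for fixed $L$, the first $L$ steps of the random ordering converge in law to independent steps of the walk defining $H_\pm$.

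By Theorem~\ref{th:stack}, the quantity of interest is $\E[\frac nN\sum_{l=2}^ng(z_{1l})]$. The terms with $l\le L$ are continuous functions of the first $L$ steps. The sum of the others is bounded by a constant times $(\xi_1)_+-\sum_{l\le L}z_{1l}$, which is again such a function. For the limiting walk, it tends to zero as $L\to\infty$ because the walk oscillates. So the limit is $\omega\,\E\sum_{l>1}g(z_{1l})$, where \eqref{eq:stack} is now applied to a two-sided walk with independent steps.

For a time $m$, let $k-1$ be the last time before $m$ with $S_{k-1}\le S_m$, and let $l$ be the first time after $m$ with $S_l<S_m$. Then $z_{kl}=\min\{S_m-S_{k-1},S_m-S_l\}$. These two differences are independent and distributed as $H_+$ and $H_-$. Every pair $(k,l)$ with $z_{kl}>0$ arises from exactly one $m$, namely the first minimizer of $S$ on $\{k,\dots,l-1\}$. As $g(0)=0$, stationarity gives $\E\sum_{l>1}g(z_{1l})=\E\,g(\min\{H_+,H_-\})$.
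\end{proof}

Below, a dot on $F=F_\lambda$ denotes differentiation in $\lambda$. A prime on $F$, $F_\pm$ or $R_\pm$ denotes differentiation in $u$.

\begin{Lemma}\label{le:WH}
The function $h$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$. For $\lambda>0$,
$$
h'(\lambda)=\omega\,\E\min\{H_+,H_-\}^2,\qquad-h''(\lambda)=\frac2\pi\int_\R\frac{F_+'F_-'}F\,du .
$$
\end{Lemma}

\begin{proof}
The functions $F,\dot F,\ddot F,F'_\pm$ are Fourier transforms of continuous, compactly supported functions whose derivatives have bounded variation. Hence they are $O((1+u^2)^{-1})$, locally uniformly in $\lambda\ge0$. We have
$$
\re F_0(u)=\frac{1-\cos u}{u^2}+\frac{1-\cos\alpha u}{\alpha u^2}\ge0,
$$
and $F_\lambda$ is the convolution of $F_0$ with the Cauchy density of scale $\lambda$. Thus $(1+u^2)\re F_\lambda$ is bounded away from zero, locally uniformly in $\lambda>0$. Dominated convergence now gives the regularity of $h$. As $\int F=2\pi$ for all $\lambda$,
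$$
h'=-\frac1{2\pi}\int\dot F\log F,\qquad-h''=\frac1{2\pi}\int\Big(\frac{\dot F^2}F+\ddot F\log F\Big).
$$
From the definition of $\Phi_\lambda$, we have $\dot F=\ii(F_+'-F_-')$ and $\ddot F=-F''$. Integrating by parts, $\int\ddot F\log F=\int(F_+'+F_-')^2/F$. This gives the formula for $h''$.

Let $\chi$ be the characteristic function of a step. The atom of $\Phi_\lambda''$ at zero is $-\omega$, so $u^2F=\omega(1-\chi)$. The Wiener--Hopf factorization \cite[Section~XVIII.3]{Fe} states that $1-\chi(u)=(1-\E e^{\ii uH_+})(1-\E e^{-\ii uH_-})$. Hence $F=\omega R_+R_-$, where
$$
R_\pm(u)=\int_0^\infty e^{\pm\ii ut}\,\P(H_\pm>t)\,dt=\frac{1-\E e^{\pm\ii uH_\pm}}{\mp\ii u}.
$$
By Parseval's identity, $q:=\omega\,\E\min\{H_+,H_-\}^2$ satisfies
\begin{equation}\label{eq:q}
q=2\omega\int_0^\infty t\,\P(H_+>t)\P(H_->t)\,dt=\frac\ii{2\pi}\int(F_++F_-)\Big(\frac{R_-'}{R_-}-\frac{R_+'}{R_+}\Big)du .
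\end{equation}
The variable $H_+$ is bounded, and its law has an absolutely continuous component since $\lambda>0$. Therefore $R_+$ is entire and has no zero in the closed upper half-plane. Moreover, $|1-\E e^{\ii uH_+}|$ is bounded away from zero there for $|u|\ge1$. So $R_+'/R_+$ is bounded in that half-plane, and it tends to zero as $\mathrm{Im}\,u\to\infty$. As $F_+=O(1/|u|)$ there, closing the contour shows that $\int F_+R_+'/R_+=0$ as a symmetric improper integral. In the same way, the lower half-plane gives $\int F_-R_-'/R_-=0$.

We may thus reverse the signs of these two terms in \eqref{eq:q}. Integrating by parts, we find
$$
q=\frac\ii{2\pi}\int(F_+-F_-)\frac{F'}F\,du=-\frac1{2\pi}\int\ii(F_+'-F_-')\log F\,du=h'(\lambda),
$$
as claimed.
\end{proof}

Next, we show that the limit depends only on the local structure of the prices. An \emph{array} is a family of offers in the cells of an $N\times M$ matrix, with at least one in each cell and finitely many below each price. A cost matrix is an array with exactly one offer per cell. We view an array as a bipartite multigraph whose vertices are the rows and columns and whose edges are marked by prices. Its solution $z$ is the plan minimizing $\sum_o(t_oz_o+\lambda z_o^2)$. Adding a constant to all prices in a row or a column does not change $z$.

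Let $\cT$ be the following random tree. The root $\varnothing$ is a row with probability $\alpha/(1+\alpha)$, and a column otherwise. The children of a row are columns, attached by edges whose prices form a Poisson process of intensity $e^tdt$. The children of a column are rows, with intensity $\alpha e^tdt$. For a sequence of arrays with $N/M\to\alpha$, consider two conditions.
\begin{itemize}
\item[(L)] For every $\ell$, the marked graph of offers with price at most $\ell$, seen from a uniform vertex, converges locally in law to the corresponding part of $\cT$.
\item[(R)] For every $\delta>0$ there is $\ell$ such that, for large $N$, any two sets of at least $\delta N$ rows and at least $\delta N$ columns are joined by an offer with price at most $\ell$.
\end{itemize}
We recall two standard properties of local convergence; see \cite{AL} for background. First, the bounded neighborhoods of a small fraction of the vertices cover only a small fraction of the graph. Second, limits are unimodular: for any absolutely summable function $m$ of the marked graph and two adjacent vertices,
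\begin{equation}\label{eq:MTP}
\E\sum_{v\sim\varnothing}m(\varnothing,v)=\E\sum_{v\sim\varnothing}m(v,\varnothing).
\end{equation}

\begin{Lemma}\label{le:local}
For deterministic arrays satisfying (L) and (R), the quantity $\frac1N\sum_og(z_o)$ converges to a limit depending only on $\alpha$, $\lambda$ and $g$.
\end{Lemma}

\begin{proof}
By \eqref{eq:KKT}, there are potentials $y_v$ on the vertices such that
\begin{equation}\label{eq:pot}
z_o=\frac{(y_i-y_j-t_o)_+}{2\lambda}\quad\text{for each offer $o$ between a row $i$ and a column $j$.}
\end{equation}
We normalize them to have median zero.

\emph{Step 1.} We show that the empirical laws of the potentials are tight. Fix a small $\delta>0$. Let $\bar y$ be the $\lceil\delta N\rceil$-th largest row potential and $\underline y$ the $\lceil\delta N\rceil$-th smallest column potential. As $z_o\le1$, condition (R) and \eqref{eq:pot} give $\bar y-\underline y\le\ell+2\lambda$. By (L), we may enlarge $\ell>0$ so that at most $\delta N$ vertices have an offer with price below $-\ell$.

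Only $O(\delta N)$ rows can send all their mass to the columns with $y_j<\underline y$. Apart from $O(\delta N)$ exceptions, each row therefore uses an offer with $y_j\ge\underline y$ and $t_o\ge-\ell$, so that $y_i\ge\underline y-\ell$. Likewise, $y_j\le\bar y+\ell$ for all but $O(\delta N)$ columns. Thus all but $O(\delta N)$ potentials lie in $[\underline y-\ell,\bar y+\ell]$. This interval has length at most $3\ell+2\lambda$ and contains the median, which proves tightness.

\emph{Step 2.} By Step~1 and a diagonal argument, each subsequence has a further subsequence along which the arrays with their potentials converge locally at all levels $\ell$. The limit is a unimodular marked tree $(\cT,y)$. Define $z$ on $\cT$ by \eqref{eq:pot}. In the finite arrays, a used offer with price above $\ell$ has an endpoint with $|y_v|>\ell/2$. The fraction of mass on such offers thus tends to zero as $\ell\to\infty$, uniformly in $N$. It follows that $z$ has sum $1$ at each row of $\cT$ and sum $\alpha$ at each column. It also follows that, along the subsequence,
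$$
\frac1N\sum_og(z_o)\to\E\Big[\sum_{v\sim\varnothing}g(z_{\varnothing v})\,\Big|\,\varnothing\text{ is a row}\Big].
$$

\emph{Step 3.} Let $(\cT,y)$ and $(\cT,y')$ be two such limits, possibly from different sequences, with plans $z$ and $z'$. Couple them so that $y$ and $y'$ are conditionally independent given the rooted tree. The prices in $\cT$ are distinct, so the tree has no symmetries. Unimodularity of $(\cT,y)$ then says that the conditional law of $y$ is unchanged when the root moves to a neighbor. The product of two such conditional laws has the same property. Hence the coupling is unimodular.

Let $\phi_v=\arctan(y_v-y'_v)$. Set $m(u,v)=(z_{uv}-z'_{uv})\phi_u$ if $u$ is a row, and take the opposite sign if $u$ is a column. The sums of $|m|$ in \eqref{eq:MTP} are bounded. The left side of \eqref{eq:MTP} vanishes because $z$ and $z'$ have the same marginals. Adding the two sides gives
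$$
\E\sum_{(i,j)\ni\varnothing}(z_{ij}-z'_{ij})(\phi_i-\phi_j)=0,
$$
where the sum is over the edges at the root, with $i$ the row and $j$ the column. By \eqref{eq:pot}, each term is strictly positive unless $z_{ij}=z'_{ij}$. So $z=z'$ at the root, and all subsequential limits in Step~2 coincide.
\end{proof}

For random arrays, we say that (L) and (R) hold in probability if the empirical laws of the neighborhoods converge in probability, and if for each $\delta$ there is $\ell$ such that the event in (R) has probability tending to one.

\begin{Lemma}\label{le:verify}
After adding suitable constants to rows and columns, the reference model and the matrices $C/\sigma_N$ of models \ref{mo:data} and \ref{mo:iid} satisfy (L) and (R) in probability.
\end{Lemma}

\begin{proof}
\emph{Step 1.} We first introduce normalized noise variables $W_{ij}$. In model~\ref{mo:iid}, let $W_{ij}=(\zeta_{ij}-m_N)/\sigma_N$. In model~\ref{mo:data}, write $\X_i=\sqrt D\,r_iU_i$ and $\Y_j=\sqrt D\,s_jV_j$ with unit vectors $U_i,V_j$. Let $\beta=\sqrt{2\log N}$ and
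$$
W_{ij}=\kappa-\beta\sqrt D\,\langle U_i,V_j\rangle,\qquad\text{where $\kappa$ is defined by }M\,\P(W_{ij}\le0)=1 .
$$
The density of $\sqrt D\langle U_i,V_j\rangle$ is $((2\pi)^{-1/2}+o(1))(1-x^2/D)_+^{(D-3)/2}$. Since $\beta^2=o(D)$, we get $\kappa\sim\beta^2$. The density is log-concave, and its logarithmic derivative is $-(1+o(1))\beta$ when $x=\kappa/\beta+O(1/\beta)$. In both models, therefore,
\begin{equation}\label{eq:tail}
M\,\P(W_{ij}\le t)\to e^t\quad\text{locally uniformly in }t .
\end{equation}
In both models, the $W_{ij}$ along the edges of any forest are independent. In model~\ref{mo:data}, this follows by removing leaves and using rotation invariance.

By Sinkhorn's theorem, there are numbers $u_i,v_j$ such that $P_{ij}=e^{u_i+v_j-c_{ij}}/M$ has row sums $1$ and column sums $N/M$. The marginal equations bound the oscillations of $u$ and $v$ by $2\max|c_{ij}|$, so $u_i+v_j$ is uniformly bounded. Define the prices $t_{ij}=W_{ij}+c_{ij}-u_i-v_j$. Then $P_{ij}=O(1/N)$, and $\P(t_{ij}\le t)=(1+o(1))P_{ij}e^t$ uniformly in $i,j$. In Steps~2 and~3 we verify (L) and (R) for these prices.

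For model~\ref{mo:data} we need one more estimate. Fix $\ell$. The event $W_{ij}\le\ell$ means that $V_j$ lies in the cap $\{v:\langle U_i,v\rangle\ge\tau\}$, where $D\tau^2\sim2\log N$. This cap has measure $p_\ell\sim e^\ell/M$. Recall that $\{v:\langle u,v\rangle\ge x\}$ has measure at most $e^{-Dx^2/2}$ for a unit vector $u$ and $x\ge0$. Applying this in the direction of $u+u'$, we obtain for large $N$ that
\begin{equation}\label{eq:caps}
\text{if }\langle u,u'\rangle\le\tfrac1{20},\text{ the caps around $u$ and $u'$ intersect in measure at most }N^{-1.9}.
\end{equation}
Moreover, $\P(\langle U_1,U_2\rangle>\frac1{20})\le e^{-D/800}$ decays faster than any power of $N$.

\emph{Step 2.} Fix a finite connected bipartite graph. Count its labeled copies in the array for which the price of each edge lies in a prescribed interval that is bounded above. Suppose first that the graph is a tree. By independence, the mean count is, up to a factor $1+o(1)$, a sum of products of the $P_{ij}$ times integrals of $e^t$. Allowing repeated labels changes the sum by $O(1)$. Summing from the leaves and using the marginals of $P$, we see that the mean count per vertex converges to the corresponding mean for $\cT$.

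If the graph has a cycle, the mean count is $o(N)$. To see this, pass to a spanning subgraph with one cycle; each pendant edge contributes a bounded factor. A cycle of length $2k$ has mean count $O(1)$ in model~\ref{mo:iid}. In model~\ref{mo:data}, apply \eqref{eq:caps} to one of its columns and independence to the remaining path. This gives $O(N^{2k}N^{-(2k-2)}N^{-1.9})=o(N)$.

Vertex-disjoint copies are independent, and two overlapping copies form a connected graph. Hence each count has variance $O(N)$, and the counts per vertex converge in probability. Finally, consider the proportion of vertices whose neighborhood of a given radius is a given tree, with prices in given intervals. Apply Bonferroni's inequalities to the additional edges at the inner vertices of that tree. They bound the proportion above and below by finite linear combinations of the counts. For $\cT$, these bounds are the partial sums of a convergent exponential series. This proves (L).

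\emph{Step 3.} Since $t_{ij}-W_{ij}$ is bounded, it suffices to prove (R) for $W$. In model~\ref{mo:data} we condition on the $U_i$, so that in both models the columns are independent. We claim that with probability tending to one, for all sets $I$ of at least $\delta N$ rows, the conditional probability that a given column has $W_{ij}>\ell$ for all $i\in I$ is at most
$$
\epsilon:=\frac2{\alpha\delta e^\ell}.
$$
Given the claim, (R) fails with probability at most $2^{N+M}\epsilon^{\delta N}+o(1)$, which tends to zero if $\ell$ is large. In model~\ref{mo:iid}, the claim follows from \eqref{eq:tail}.

In model~\ref{mo:data}, let $K(u,u')$ be the measure of the intersection of the caps around $u$ and $u'$, divided by $p_\ell^2$. By Chebyshev's inequality, the probability in the claim is at most
\begin{equation}\label{eq:cheb}
\frac1{|I|p_\ell}+\frac1{|I|^2}\sum_{i\ne i'\in I}\big(K(U_i,U_{i'})-1\big).
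\end{equation}
We show that the sum is $o(N^2)$ uniformly in $I$. The kernel $K$ represents the square of the operator that averages over caps. By the Funk--Hecke and Laplace formulas \cite[Chapter~2]{AH}, that operator acts on spherical harmonics of degree $k\ge1$ by the scalar
$$
\E\big[(x+\ii\sqrt{1-x^2}\,x')^k\,\big|\,x\ge\tau\big],
$$
where $x$ and $x'$ are coordinates of independent uniform unit vectors in $\R^D$ and $\R^{D-1}$. Its modulus is at most $\E[x\mid x\ge\tau]+(D-1)^{-1/2}=o(1)$, uniformly in $k$. Hence the cut norm $\|K-1\|_\square=\sup_{B,B'}|\int_{B\times B'}(K-1)|$ tends to zero.

Let $\bar K=\min\{K,N^{1/8}\}$. By \eqref{eq:caps} and $K\le1/p_\ell$, we have $\|K-\bar K\|_{L^1}\to0$. Also, with probability tending to one, $K=\bar K$ on all pairs $(U_i,U_{i'})$ with $i\ne i'$. We now use the sampling lemma \cite[Lemma~10.6]{Lo}. For a symmetric kernel bounded by one, it states that the cut norm of the matrix sampled at $N$ independent points, normalized by $N^2$, exceeds the cut norm of the kernel by at most $8N^{-1/4}$, with probability tending to one uniformly in the kernel. Applied to $N^{-1/8}(\bar K-1)$, it shows that the sum in \eqref{eq:cheb} is $o(N^2)$ uniformly in $I$. The claim follows.

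\emph{Step 4.} In model~\ref{mo:iid}, $(t_{ij})$ differs from $C/\sigma_N$ by row and column constants, so we are done. The reference model, with $\log M$ added to all prices, is treated in the same way; two offers in one cell count as a cycle. In model~\ref{mo:data}, we have $\sigma_N=2\sqrt D/\beta$. Up to row and column constants, $C_{ij}/\sigma_N$ therefore equals
$$
t'_{ij}=t_{ij}+(r_is_j-1)W_{ij}-\kappa(r_i-1)(s_j-1).
$$
Choose $\epsilon_N\to0$ with $\epsilon_N^2D/\log N\to\infty$. By Chebyshev's inequality, with probability tending to one, all but $o(N)$ of the numbers $r_i,s_j$ lie within $\epsilon_N/\beta$ of $1$. Between the corresponding rows and columns, $|t'_{ij}-t_{ij}|\le o(1)(1+|t_{ij}|)$. To each remaining row and column, add a constant so large that all its prices exceed $N$. At any fixed level, the new graph arises from the old one by isolating $o(N)$ vertices and perturbing the prices as above. Both operations preserve (L) and (R).
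\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
With $\pi=N\gamma$ and $\eta=M/(\lambda\sigma_N)$, the objective of \eqref{QOT} is
$$
\frac{\sigma_N}N\big(\langle C/\sigma_N,\pi\rangle+\lambda\|\pi\|^2\big).
$$
Thus $\pi^\lambda:=N\gamma^\eta$ is the solution of the array $C/\sigma_N$. By Lemma~\ref{le:verify}, every subsequence has a further subsequence along which (L) and (R) hold almost surely. Lemma~\ref{le:local} then shows that $\frac1N\sum_og(z_o)$ converges in probability to the same constant in models \ref{mo:data} and \ref{mo:iid} and in the reference model. As this quantity is bounded, Lemma~\ref{le:walk} identifies the constant. This proves~\ref{it:entries}.

Taking $g(x)=x^2$ and using Lemma~\ref{le:WH}, we get $\|\pi^s\|^2/N\to h'(s)$ in probability for each $s>0$. These variables lie in $[0,1]$. Hence their integrals over $[0,\lambda]$ converge in $L^1$ to $h(\lambda)-h(0)$. Now \ref{it:curve} follows from \eqref{eq:envelope}.
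\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:arith}]
We estimate the integral for $-h''$ in Lemma~\ref{le:WH} for small $\lambda$. All constants may depend on $\alpha$. On $|u|\le\pi$, the function $\re F$ is bounded away from zero, so this range contributes $O(1)$. Negative $u$ contribute the complex conjugate of positive $u$.

For $u\ge\pi$, write $u=2\pi k+x$ with $k\ge1$ and $|x|\le\pi$. Let $\delta_k\in[-\pi,\pi]$ be congruent to $2\pi k\alpha$ modulo $2\pi$, so that $|\delta_k|=2\pi\dist(k\alpha,\Z)$. Set
$$
w=\lambda+|\delta_k|+x^2,\qquad Q_k(x)=4\lambda+\frac{\ii\delta_k}\alpha+\frac{1+\alpha}2x^2,
$$
and note that $|Q_k(x)|\asymp w$. In \eqref{eq:F}, we have $e^{-s}=e^{-\lambda+\ii x}$, $e^{-\alpha\bar s}=e^{-\alpha\lambda-\ii(\alpha x+\delta_k)}$ and $-u^2/s^2=1+O(\lambda)$. Taylor expansion gives, uniformly in $k$,
$$
u^2F=Q_k(x)+O(w^{3/2}),\qquad u^2F_\pm'=\mp2\ii+O(w^{1/2}).
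$$
If $w$ is below a small constant, it follows that
$$
\frac{F_+'F_-'}F=\frac1{\pi^2k^2Q_k(x)}+O\big(k^{-2}w^{-1/2}\big).
$$
The same holds when $w$ is above that constant and $\lambda$ is small enough. Indeed, in that case $u^2\re F=1-\cos x+(1-\cos(\alpha x+\delta_k))/\alpha+O(\lambda)$ is bounded away from zero, and all terms are $O(k^{-2})$.

Next,
$$
\int_{-\pi}^\pi\frac{dx}{Q_k(x)}=\pi\sqrt{\frac2{1+\alpha}}\Big(4\lambda+\frac{\ii\delta_k}\alpha\Big)^{-1/2}+O(1),\qquad\int_{-\pi}^\pi\frac{dx}{\sqrt w}=O\big((\lambda+|\delta_k|)^{-1/4}\big).
$$
Summing over $k$ and applying the Cauchy--Schwarz inequality to the errors, we obtain
\begin{equation}\label{eq:h2}
-h''(\lambda)=\frac4{\pi^2}\sqrt{\frac2{1+\alpha}}\sum_{k\ge1}\frac1{k^2}\re\Big(4\lambda+\frac{\ii\delta_k}\alpha\Big)^{-1/2}+O\big(\sqrt{\Sigma(\lambda)}\big).
\end{equation}
The inverse square roots have arguments in $[-\pi/4,\pi/4]$, so the sum is comparable to $\Sigma(\lambda)$. As $\Sigma$ is bounded away from zero for small $\lambda$, there are constants $C_1,C_2>0$ with $C_1\Sigma-C_2\le-h''\le C_2\Sigma$.

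The proof of Theorem~\ref{th:limit} shows that $0\le h'\le1$ and $\Psi\ge0$. In particular, $\Psi(\lambda)=-\int_0^\lambda t\,h''(t)\,dt$. Since $\Sigma(\lambda)\le\Sigma(t)\le\sqrt{\lambda/t}\,\Sigma(\lambda)$ for $t\le\lambda$, we deduce \eqref{eq:arith}.

If $\alpha$ has denominator $r$, then $\delta_k=0$ when $r$ divides $k$, and the other terms of \eqref{eq:h2} sum to $O(1)$. Hence $-h''(\lambda)\sim\frac1{3r^2}\sqrt{2/(1+\alpha)}\,\lambda^{-1/2}$, and integration gives (a). If $\alpha$ is irrational, then $\sqrt\lambda\,\Sigma(\lambda)\to0$ by dominated convergence, while $\Sigma(\lambda)\uparrow\Sigma(0)$ by monotone convergence. Finally, the integral of $\dist(k\alpha,\Z)^{-1/2}$ over a unit interval of values of $\alpha$ is finite and independent of $k$. So $\Sigma(0)<\infty$ for almost every $\alpha$, which completes the proof of (b).
\end{proof}

\begin{thebibliography}{99}
\small

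\bibitem{Al} D.~Aldous. The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures Algorithms}, 18(4):381--418, 2001.

\bibitem{AL} D.~Aldous and R.~Lyons. Processes on unimodular random networks. \emph{Electron. J. Probab.}, 12:1454--1508, 2007.

\bibitem{AP} D.~Aldous and A.~G. Percus. Scaling and universality in continuous length combinatorial optimization. \emph{Proc. Natl. Acad. Sci. USA}, 100(20):11211--11215, 2003.

\bibitem{AS} V.~Anantharam and J.~Salez. The densest subgraph problem in sparse random graphs. \emph{Ann. Appl. Probab.}, 26(1):305--327, 2016.

\bibitem{AH} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

\bibitem{BSR} M.~Blondel, V.~Seguy, and A.~Rolet. Smooth and sparse optimal transport. \emph{Proc. Mach. Learn. Res.}, 84:880--889, 2018.

\bibitem{CGN} C.~Cardoso-Perell\'o, A.~Gonz\'alez-Sanz, and M.~Nutz. Sharp asymptotics for regularized optimal transport. \emph{Preprint arXiv:2607.18191}, 2026.

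\bibitem{Da} J.~K. Dagsvik. Discrete and continuous choice, max-stable processes, and independence from irrelevant attributes. \emph{Econometrica}, 62(5):1179--1205, 1994.

\bibitem{Fe} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications, Vol.~II}. Wiley, second edition, 1971.

\bibitem{Fr} M.~P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. \emph{Preprint arXiv:2611.01584}, 2026.

\bibitem{FKPS} M.~P. Friedlander, S.~Kubal, Y.~Plan, and M.~S. Scott. Average-case thresholds for exact regularization of linear programs. \emph{Preprint arXiv:2510.13083}, 2025.

\bibitem{FH} W.~Fulton and J.~Harris. \emph{Representation Theory: A First Course}. Springer, 1991.

\bibitem{GGP} I.~M. Gelfand, M.~I. Graev, and A.~Postnikov. Combinatorics of hypergeometric functions associated with positive roots. In \emph{The Arnold--Gelfand Mathematical Seminars}, pages 205--221. Birkh\"auser, 1997.

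\bibitem{GN} A.~Gonz\'alez-Sanz and M.~Nutz. Quantitative convergence of quadratically regularized linear programs. \emph{Preprint arXiv:2408.04088}, 2024.

\bibitem{GN2} A.~Gonz\'alez-Sanz and M.~Nutz. Geometry and convergence of quadratically regularized optimal transport I. \emph{Preprint arXiv:2609.20400}, 2026.

\bibitem{GNS} A.~Gonz\'alez-Sanz, M.~Nutz, and A.~J. Stromme. Finite-sample bounds for regularized optimal transport. \emph{Preprint arXiv:2606.25947}, 2026.

\bibitem{Ko} Yu.~Yu. Kochetkov. Enumeration of one class of plane weighted trees. \emph{J. Math. Sci.}, 209(2):282--291, 2015.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Lo} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

\bibitem{MM} O.~L. Mangasarian and R.~R. Meyer. Nonlinear perturbation of linear programs. \emph{SIAM J. Control Optim.}, 17(6):745--752, 1979.

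\bibitem{MP} M.~M\'ezard and G.~Parisi. Replicas and optimization. \emph{J. Physique Lett.}, 46:771--778, 1985.

\bibitem{Mo} G.~Mordant. A central limit theorem for the random assignment problem. \emph{Preprint arXiv:2608.05123}, 2026.

\bibitem{Xu} Y.~Xu. Random matching between distinct distributions in two dimensions. \emph{Preprint arXiv:2610.40509}, 2026.

\bibitem{Ya} I.~Yakovlev. Contribution of $n$-cylinder square-tiled surfaces to Masur--Veech volume of $\mathcal H(2g-2)$. \emph{Preprint arXiv:2209.12348}, 2022.

\end{thebibliography}
\end{document}
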